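# Longer Episodes Lighten the Tails: Best-of-Both-Worlds for MDPs with a Shared Noise Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes (MDPs) whose losses have only a bounded $\alpha$-th moment, $\alpha\in(1,2]$. When every state-action pair may have its own tail, the minimax regret over $T$ episodes is of order $T^{1/\alpha}$. We ask what happens when the noise is i.i.d. along each episode, while an adversary still chooses the mean losses and a new, unknown noise law for every episode. The exponent then depends on the horizon $H$: the minimax regret is of order
$$T^{(H+1)/(2H+\alpha)}.$$
We give Best-of-Both-Worlds (BoBW) algorithms that attain this rate, exactly for known transitions and up to a logarithm for unknown ones. In stochastic environments with gap $\Delta$, their regret is $\Delta^{-(H+1)/(H+\alpha-1)}$ times $\log T$ and $\log^2T$, respectively, and this gap exponent is optimal. If only the total loss of an episode is observed, the minimax rate rises to $T^{2/(2+\alpha)}$. The upper bounds rest on an estimator that turns almost all of the truncation bias into a shift common to all actions. The lower bounds rest on a polynomial identity showing that the remaining bias cannot be removed.

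## 1 Introduction

Losses in reinforcement learning can have infinite variance, as delays in networks and returns in markets sometimes do. Chen et al. (2026) gave the first BoBW algorithms for episodic MDPs with such losses. Assuming $\mathbb E|\ell|^\alpha\le\sigma^\alpha$, they obtain regret of order $T^{1/\alpha}$ against an adversary and polylogarithmic regret in stochastic environments. Their analysis combines two devices. *Skipping* discards large observations at the price of a bias. *Loss shifting* uses the fact that a change affecting all policies equally does not affect the learner.

The rate $T^{1/\alpha}$ is optimal because one action may hide a rare, huge loss that the others lack. Often, however, the tail comes from conditions that hold for the whole episode, such as the volatility of a trading day, and the actions only move the mean. The skipping bias should then be nearly the same for all actions, and so nearly a loss shift.

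**Challenges.** Three obstacles stand in the way of using this observation.

*i)* The noise law may be asymmetric and may change arbitrarily between episodes. Each law is seen only $H$ times, through $H$ unknown translations.

*ii)* The skipping bias is not exactly common. It depends on the mean loss and on the threshold, and BoBW algorithms use different thresholds for different actions.

*iii)* The usual lower bound is unavailable, since the actions can no longer be given different tails.

We therefore ask:

> ***How much of the cost of heavy tails remains when all steps of an episode share one noise law?***

**Our Contributions.** We determine the exponent for every $H$ and $\alpha$. The problem behaves as if the tail index were
$$2-\frac{2-\alpha}{H+1}.$$
For $\alpha=1.1$ and $H=10$, the regret falls from about $T^{0.91}$ to about $T^{0.52}$. The table gives the tight rates for known transitions, omitting $\sigma$ and polynomial factors in the size of the MDP.

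| Noise law | Observed | Adversarial | Stochastic |
|---|---|---|---|
| Arbitrary at each pair (earlier work) | Each loss | $T^{1/\alpha}$ | $\Delta^{-1/(\alpha-1)}\log T$ |
| Shared | Each loss | $T^{(H+1)/(2H+\alpha)}$ | $\Delta^{-(H+1)/(H+\alpha-1)}\log T$ |
| Shared | Total loss | $T^{2/(2+\alpha)}$ | $\Delta^{-2/\alpha}\log T$ |

- For known transitions, `SN-FTRL-OM` attains the adversarial and stochastic rates simultaneously (Theorem 4.1).
- For unknown transitions, `SN-FTRL-UOB` loses one logarithm and needs no sign condition on the losses (Theorem 5.1).
- We prove matching lower bounds (Theorem 6.1). They imply that, for $\alpha<2$ and $H\ge2$, step-level and aggregate feedback have different regret exponents.

## 2 Related Works

**Heavy-Tailed Bandits and MDPs.** Bubeck et al. (2013) established the rate $T^{1/\alpha}$ for stochastic bandits, and Zhuang and Sui (2021) studied stochastic MDPs. BoBW guarantees were obtained for bandits by Huang et al. (2022) and Zhao et al. (2025), and for MDPs by Chen et al. (2026). Zhao et al. (2027) improved the polynomial factors for MDPs and removed the truncative nonnegativity assumption. These works allow action-dependent tails, so their exponents are those in the first row of the table. We borrow occupancy-dependent skipping and bias-cancelling bonuses from this line of work.

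**BoBW MDPs and Aggregate Feedback.** Follow-the-regularized-leader (FTRL) with a self-bounding analysis (Zimmert and Seldin, 2021) was extended to occupancy measures by Jin and Luo (2020) and Jin et al. (2021). The latter introduced loss shifting. Upper occupancy bounds are due to Jin et al. (2020). Our centered importance weights are those of Ito et al. (2025), who build on Maiti et al. (2025). For bounded losses, aggregate feedback permits the same $\sqrt T$ rate as step-level feedback (Lancewicki and Mansour, 2025; Ito et al., 2025).

**Structured Noise and Nuisance Parameters.** Zhong et al. (2021) obtain $\sqrt T$-type regret in stochastic bandits with symmetric heavy-tailed noise. We assume neither symmetry nor stationarity. A law that changes with each group of $H$ observations is an incidental parameter in the sense of Neyman and Scott (1948). Our estimator is related in spirit to functional differencing (Bonhomme, 2012), higher-order bias correction by U-statistics (Robins et al., 2008), and deconvolution from repeated measurements (Li and Vuong, 1998). To our knowledge, the estimator, the lower-bound construction and the horizon-dependent exponent are new.

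## 3 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$, and let $\|X\|_p$ be the $L^p$ norm of a random variable. We write $X\lesssim Y$ if $X\le\mathrm{poly}(H,S,A)\,Y$ for a universal polynomial. Throughout, $T\ge3$.

### 3.1 Episodic MDPs with a Shared Noise Law

The MDP has $S$ states in layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, followed by a terminal state. It has $A\ge2$ actions and a fixed kernel $P$ that moves from each layer to the next.

Before episode $t$, the environment secretly picks a mean loss function $\mu_t$ and a mean-zero law $\nu_t$ on $\mathbb R$. It may use the past and its own randomness. The learner plays a Markov policy $\pi_t$ and incurs the losses
$$\ell_{t,h}=\mu_t(s_h^t,a_h^t)+\xi_{t,h},\qquad h\in[H].$$
The $\xi_{t,h}$ are i.i.d. with law $\nu_t$ and independent of the trajectory. As in Chen et al. (2026), the learner knows $\alpha\in(1,2]$ and $\sigma>0$ such that
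$$\mathbb E_{\xi\sim\nu_t}|\mu_t(s,a)+\xi|^\alpha\le\sigma^\alpha\qquad\text{for all }t,s,a.$$
Algorithms and proofs are written for $\sigma=1$, so that $|\mu_t|\le1$. The general case follows by rescaling.

**Feedback.** Fix a divisor $m$ of $H$ and cut the episode into $m$ blocks of equal length. The learner sees its trajectory and the vector $Y_t\in\mathbb R^m$ of average losses in the blocks. Standard bandit feedback is $m=H$, and aggregate feedback is $m=1$. Our results are stated in terms of
$$\gamma=\frac{m+1}{2m+\alpha}\in\Big[\frac12,\frac23\Big).$$

**Regret and Occupancy Measures.** Let $V_t^\pi$ and $Q_t^\pi$ be the value functions for $(P,\mu_t)$. The regret against a deterministic policy $\mathring\pi$ is
$$\mathrm{Reg}_T(\mathring\pi)=\mathbb E\sum_{t=1}^T\big(V_t^{\pi_t}(s_1)-V_t^{\mathring\pi}(s_1)\big).$$
Let $\rho_t(s,a)$ be the probability that $\pi_t$ visits $(s,a)$, and let $\mathcal Q(P)$ be the polytope of all occupancy measures. For $x\in\mathcal Q(P)$, put $x(s)=\sum_ax(s,a)$. The indicators of visits in episode $t$ are $\mathbb 1_t(s,a)$ and $\mathbb 1_t(s)$.

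### 3.2 Adversarial and Self-Bounding Regimes

The *adversarial regime* places no further restriction on $(\mu_t,\nu_t)$. In the *self-bounding regime*, there are gaps $\Delta(s,a)\ge\Delta_{\min}>0$ for $a\ne\mathring\pi(s)$ and a constant $C_{\rm sb}\ge0$ such that
$$\mathrm{Reg}_T(\mathring\pi)\ge\mathbb E\sum_t\sum_{s,\,a\ne\mathring\pi(s)}\rho_t(s,a)\Delta(s,a)-C_{\rm sb}.\tag{1}$$
We call the environment *stochastic* if the pairs $(\mu_t,\nu_t)$ are i.i.d. A stochastic environment with unique optimal actions satisfies (1) with $C_{\rm sb}=0$.

## 4 Known Transitions and Core Technical Insights

### 4.1 Algorithm and Results

We estimate the total loss of an episode by a statistic $\Phi_n$, where $n>0$ plays the role of a sample size. For $n<1$, set $\Phi_n=0$. For $n\ge1$ and $k\in[m]$, let
$$\omega=\frac{n^{-1/(2m+\alpha)}}{16},\qquad \omega_k=\frac{k\omega}{m},\qquad a_k=2(-1)^{k+1}\binom{2m}{m+k}\Big/\binom{2m}{m}.$$
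The function
$$f_n(z)=\sum_{k=1}^m\frac{a_k}{\omega_k}\sin(\omega_kz)$$
is bounded and very close to $z$ near the origin. For $y\in\mathbb R^m$, write $y_I=\sum_{j\in I}y_j$. With $K=72H^2$, define
$$F_n(y)=H\sum_{\emptyset\ne I\subseteq[m]}\frac{(-1)^{|I|+1}}{|I|}f_n(y_I),\qquad \Phi_n=F_n\cdot\mathbb 1\big[|F_n|\le Kn^\gamma\big].\tag{2}$$
Although (2) sums over subsets, formula (3) below evaluates it in $O(m^3)$ operations.

**Algorithm 1 (`SN-FTRL-OM`).** For $t=1,\dots,T$:

1. Compute
$$x_t=\arg\min_{x\in\mathcal Q(P)}\Big\langle x,\sum_{t'<t}\hat\ell_{t'}\Big\rangle-256K\,t^\gamma\sum_{s,a}x(s,a)^\gamma .$$
2. Play $\pi_t(a|s)=x_t(s,a)/x_t(s)$. Put $\bar\pi_t(s,a)=1-\pi_t(a|s)$ and $n_t(s,a)=t\,x_t(s,a)$.
3. Set $\hat\ell_t=g_t-b_t$, where $b_t=2K\bar\pi_t\,n_t^{\gamma-1}$ and
$$g_t(s,a)=\Phi_{n_t(s,a)}(Y_t)\,\frac{\mathbb 1_t(s,a)-\pi_t(a|s)\mathbb 1_t(s)}{x_t(s,a)}.$$

At states that no policy can reach under the kernel used in Step 1, the policy is uniform and $\hat\ell_t=0$. All other coordinates of $x_t$ are positive, because the regularizer has infinite slope at zero.

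**Theorem 4.1 (BoBW for known transitions).** *Algorithm 1 has both of the following guarantees.*

1. ***Adversarial regime:*** *for every $\mathring\pi$, $\ \mathrm{Reg}_T(\mathring\pi)\lesssim\sigma T^\gamma$.*
2. ***Self-bounding regime:*** *with $L=\log T$,*
$$\mathrm{Reg}_T(\mathring\pi)\lesssim W+C_{\rm sb}^{\gamma}W^{1-\gamma}+\sigma L,\qquad W=\sigma\Big(\frac{\sigma}{\Delta_{\min}}\Big)^{\frac{m+1}{m+\alpha-1}}L .$$

The proof is in Appendix B.

### 4.2 Core Technical Insights

**Turning the Bias into a Shift.** The central fact is that $\Phi_n$ is very accurate up to an additive constant.

**Lemma 4.2 (Estimation up to a shift).** *Let $Y_j=\mu_j+\xi_j$ for $j\in[m]$, where the $\mu_j$ are constants, the $\xi_j$ are i.i.d. with mean zero, and $\mathbb E|Y_j|^\alpha\le1$. For each $n>0$ there is a number $c_n$, depending on the law of $\xi_1$ but not on $\mu$, such that*
$$\Big|\mathbb E\Phi_n(Y)-\frac Hm\sum_j\mu_j-c_n\Big|\le Kn^{\gamma-1},\qquad \mathbb E\Phi_n(Y)^2\le K^2n^{2\gamma-1},\qquad|\Phi_n|\le Kn^\gamma .$$

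For $m=H=2$, the statistic before skipping is $2f_n(Y_1)+2f_n(Y_2)-f_n(Y_1+Y_2)$. In general,
$$F_n=H\sum_{k=1}^m\frac{a_k}{\omega_k}\operatorname{Im}\Lambda_{\omega_k},\qquad \Lambda_v(y)=\int_0^1\Big(1-\prod_{j=1}^m(1-ue^{ivy_j})\Big)\frac{du}u.\tag{3}$$

Averaging over the noise only moves the upper limit of this integral, from $1$ to the characteristic function $\psi(v)$ of the noise. Over the added segment, the term $du/u$ contributes $\log\psi(v)$, which does not depend on $\mu$. The other term is a product of $m$ factors of size $O(v)$.

Each observation therefore multiplies the part of the bias that depends on $\mu$ by $O(\omega)$. Ordinary skipping at level $1/\omega$ has bias $\omega^{\alpha-1}$ and standard deviation $\omega^{\alpha/2-1}$. Our statistic has a standard deviation of the same order, but its relevant bias is $\omega^{m+\alpha-1}$. Balancing $T\omega^{m+\alpha-1}$ against $\sqrt T\omega^{\alpha/2-1}$ gives $T^\gamma$. Setting $m=0$ in this calculation gives $T^{1/\alpha}$.

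**Cancelling the Shift Locally.** The constant $c_n$ is unknown, may be much larger than $n^{\gamma-1}$, and varies with $n_t(s,a)$. The centered weight in $g_t(s,a)$ has mean zero, so it removes this constant separately in each coordinate. What remains estimates the shifted loss
$$\ell_t^{\rm shift}(s,a)=Q_t^{\pi_t}(s,a)-V_t^{\pi_t}(s).$$

## 5 Unknown Transitions

### 5.1 Algorithm

We use doubling epochs. Let $N(s,a)$ count the visits to $(s,a)$ before the current epoch. The epoch ends after an episode in which the total count of some pair reaches $\max\{1,2N(s,a)\}$.

Let $\hat P$ be the empirical kernel at the start of the epoch, taken uniform on the next layer where $N=0$. Define
$$e(s,a)=\min\Big\{2,\frac{\iota}{N(s,a)}\Big\},\qquad\iota=S\log(T+1)+\log(SAT^4),\qquad B=4H\sqrt e .$$
Let $r_t\ge1$ be the position of episode $t$ within its epoch.

**Algorithm 2 (`SN-FTRL-UOB`).** In each epoch, restart Algorithm 1 with $\hat P$ in place of $P$ and $r_t$ in place of $t$. Replace its Step 3 by
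$$\varepsilon_t=H\langle x_t,e\rangle,\qquad u_t(s)=\big(\sqrt{x_t(s)}+\sqrt{\varepsilon_t}\big)^2,$$
$$g_t(s,a)=\Phi_{n_t(s,a)}(Y_t)\,\frac{\mathbb 1_t(s,a)-\pi_t(a|s)\mathbb 1_t(s)}{u_t(s)\,\pi_t(a|s)},$$
$$b_t(s,a)=\bar\pi_t(s,a)\Big(2Kn_t(s,a)^{\gamma-1}+8H\sqrt{\varepsilon_t/u_t(s)}\Big),\qquad\hat\ell_t=g_t-b_t-B .$$

### 5.2 Main Result

**Theorem 5.1 (BoBW for unknown transitions).** *Algorithm 2 has both of the following guarantees.*

1. ***Adversarial regime:*** *for every $\mathring\pi$, $\ \mathrm{Reg}_T(\mathring\pi)\lesssim\sigma T^\gamma\log T$.*
2. ***Self-bounding regime:*** *the bound of Theorem 4.1(2) holds with $L=\log^2T$.*

Algorithm 1 is the special case with one epoch, $\hat P=P$ and $e=0$. Appendix B proves the two theorems together.

## 6 Lower Bounds

**Theorem 6.1 (Optimality of both exponents).** *There is an absolute constant $c>0$ with the following property. For every $H$, $m$ and $\alpha$, there is an MDP with $2H-1$ states, two actions and known deterministic transitions on which both statements below hold.*

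1. *For every $T$ and every algorithm, some stochastic environment forces*
$$\max_{\mathring\pi}\mathrm{Reg}_T(\mathring\pi)\ge cH^{-5/2}\sigma T^\gamma.$$
2. *For every $\Delta\in(0,\sigma/8]$ there are two stochastic environments with all gaps equal to $\Delta$. If an algorithm has regret at most $\sigma T^{3/4}$ in both for all large $T$, then in the first,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ge cH^{-5}\sigma\Big(\frac\sigma\Delta\Big)^{\frac{m+1}{m+\alpha-1}} .$$

**Remark 6.2 (Minimax rates).** Fix $H$, $S\ge2H-1$ and $A\ge2$. Over known MDPs with at most $S$ states and $A$ actions, the minimax regret is $\Theta(\sigma T^\gamma)$. In particular, it is $\Theta(\sigma T^{(H+1)/(2H+\alpha)})$ under standard feedback and $\Theta(\sigma T^{2/(2+\alpha)})$ under aggregate feedback.

**Technical Innovation.** The environment cannot give two actions different noise laws. It can, however, correlate their means with the noise law of the episode. We choose these correlations so that almost everything observable cancels. The only remaining difference is the frequency of episodes with one large observation and $m-1$ zeros, compared with all-zero episodes. The cancellation comes from dividing $z^N$ by $(z-1)^m$ (Appendix C).

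## 7 Conclusion

When the steps of an episode share a noise law, the distance $2-\alpha$ from finite variance is effectively divided by $H+1$. This holds in both regimes and cannot be improved.

Several limitations remain. We have not optimized the polynomial factors or the extra logarithm for unknown transitions. The algorithms need to know $\alpha$ and $\sigma$. The gap-dependent lower bound uses random i.i.d. pairs $(\mu_t,\nu_t)$, and we do not claim it for environments in which this pair is constant.

## Appendix A. Proof of Lemma 4.2

Jensen's inequality gives $|\mu_j|\le1$, and hence $\|\xi_j\|_\alpha\le2$. For $n<1$ the lemma holds with $c_n=0$, since $H\le Kn^{\gamma-1}$.

Let $n\ge1$. Expanding the product in (3) gives
$$\Lambda_v(y)=\sum_{I\ne\emptyset}\frac{(-1)^{|I|+1}}{|I|}e^{ivy_I},$$
which proves the first identity in (3). We will use $|a_k|\le2$ and
$$1-\gamma=\frac{m+\alpha-1}{2m+\alpha},\qquad\gamma-\frac12=\frac{1-\alpha/2}{2m+\alpha}.$$

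**The noiseless statistic.** The binomial expansion of $(2\sin(\cdot/2))^{2m}$ gives
$$f_n'(z)=1-\frac{\big(2\sin(\omega z/2m)\big)^{2m}}{\binom{2m}m}.$$
Since $\binom{2m}m\ge2^m$, we have $|f_n(z)-z|\le2^{-m}\omega^{2m}|z|$ for $|z|\le m$. For each $j$,
$$\sum_{I\ni j}\frac{(-1)^{|I|+1}}{|I|}=\int_0^1(1-u)^{m-1}du=\frac1m .$$
So replacing $f_n$ by the identity in (2) gives $\frac Hm\sum_jy_j$. As $|\mu_I|\le|I|$, it follows that
$$\Big|F_n(\mu)-\frac Hm\sum_j\mu_j\Big|\le H\omega^{2m}.\tag{4}$$

**The effect of the noise.** Let $0<v\le1/16$ and $\psi(v)=\mathbb Ee^{iv\xi_1}$. The noise is centered, and $|e^{iz}-1-iz|\le\min\{z^2/2,\,2|z|\}\le2|z|^\alpha$. Therefore
$$|\psi(v)-1|\le8v^\alpha\le8v\le\tfrac12 .$$

By independence, taking the expectation of $\Lambda_v(Y)$ replaces each $e^{ivY_j}$ by $\psi(v)e^{iv\mu_j}$. The integrand in (3) is a polynomial in $u$. We may thus change variables and split the path at $1$ to obtain
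$$\mathbb E\Lambda_v(Y)=\Lambda_v(\mu)+\log\psi(v)-\int_1^{\psi(v)}\prod_j(1-ue^{iv\mu_j})\frac{du}u .$$
Here the logarithm is the principal branch and the path is a line segment.

On this segment, $|u|\ge1/2$ and $|1-ue^{iv\mu_j}|\le v+8v$. The last integral therefore has modulus at most $16v^\alpha(9v)^m$. Define
$$c_n=H\sum_k\frac{a_k}{\omega_k}\operatorname{Im}\log\psi(\omega_k).$$
Using (3), (4) and $2m\ge m+\alpha-1$, we get
$$\Big|\mathbb EF_n(Y)-\frac Hm\sum_j\mu_j-c_n\Big|\le H\omega^{2m}+32Hm\,9^m\omega^{m+\alpha-1}\le33H^2n^{\gamma-1}.\tag{5}$$

**The second moment.** Put $w_j=1-e^{ivY_j}$, so that $1-ue^{ivY_j}=1-u+uw_j$. Expanding the product and evaluating the Beta integrals gives
$$\Lambda_v(Y)-\Lambda_v(0)=-\sum_{k=1}^m\frac1{k\binom mk}\sum_{|I|=k}\prod_{j\in I}w_j .$$
The $w_j$ are independent, and
$$\mathbb E|w_j|^2\le\mathbb E\min\{4,v^2Y_j^2\}\le2v^\alpha\le\tfrac14.$$
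Since $\Lambda_v(0)$ is real,
$$\|\operatorname{Im}\Lambda_v(Y)\|_2\le\sum_{k\ge1}(2v^\alpha)^{k/2}\le3v^{\alpha/2}.$$
Now $\sum_{k\le m}(m/k)^{1-\alpha/2}\le\sum_{k\le m}\sqrt{m/k}\le2m$, so
$$\|F_n(Y)\|_2\le6H\sum_k\omega_k^{\alpha/2-1}\le12Hm\,\omega^{\alpha/2-1}\le48H^2n^{\gamma-1/2}.$$

**Skipping.** Passing from $F_n$ to $\Phi_n$ does not increase the second moment. It changes the mean by at most $\mathbb EF_n^2/(Kn^\gamma)\le32H^2n^{\gamma-1}$. Together with (5), this proves the lemma. ∎

## Appendix B. Proof of the BoBW Guarantees

We analyze Algorithm 2, which contains Algorithm 1 as a special case. Let $\mathbb E_t$ condition on the past and on $(\mu_t,\nu_t)$. Let $y_t$ be the occupancy measure of $\mathring\pi$ under the current $\hat P$, and put
$$d_t=\sum_{s,\,a\ne\mathring\pi(s)}\rho_t(s,a).$$
Both $x_t$ and $y_t$ vanish at states unreachable under $\hat P$. Statements about the estimators concern the remaining states.

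### B.1 Transition Estimation

Let $\mathcal E_t$ be the event that the kernel used in episode $t$ satisfies
$$\sum_{s'}\Big(\sqrt{\hat P(s'|s,a)}-\sqrt{P(s'|s,a)}\Big)^2\le e(s,a)\qquad\text{for all }s,a.$$
This event is determined before episode $t$.

The left side is at most $2$, and at most the relative entropy of $\hat P(\cdot|s,a)$ from $P(\cdot|s,a)$. For $k$ i.i.d. samples, that relative entropy exceeds $\iota/k$ with probability at most $(k+1)^S\exp(-\iota)$ (Cover and Thomas, 2006, Theorem 11.2.1). A union bound over $s$, $a$ and $k\le T$ gives $\Pr[\mathcal E_t^c]\le T^{-3}$.

**Lemma B.1.** *On $\mathcal E_t$, every layer $h$ satisfies*
$$\sum_{s\in\mathcal S_h}\big(\sqrt{x_t(s)}-\sqrt{\rho_t(s)}\big)^2\le H\min\{\langle x_t,e\rangle,\langle\rho_t,e\rangle\}\le\varepsilon_t .$$
*Consequently, every function $w(s,a)\in[0,1]$ satisfies*
$$\langle x_t,w\rangle\le2\langle\rho_t,w\rangle+2H^2\min\{\langle x_t,e\rangle,\langle\rho_t,e\rangle\}.\tag{6}$$

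*Proof.* Consider the three laws $x_t(s,a)\hat P(s'|s,a)$, $x_t(s,a)P(s'|s,a)$ and $\rho_t(s,a)P(s'|s,a)$ on triples with $s\in\mathcal S_h$. Apply the triangle and data-processing inequalities for the Hellinger distance. They show that the distance between the state marginals grows from layer $h$ to layer $h+1$ by at most
$$\Big(\sum_{s\in\mathcal S_h,\,a}x_t(s,a)e(s,a)\Big)^{1/2}.$$
Summing over layers and applying Cauchy–Schwarz gives the bound $H\langle x_t,e\rangle$. Exchanging the two kernels gives $H\langle\rho_t,e\rangle$. Finally, (6) follows from $x\le2\rho+2(\sqrt x-\sqrt\rho)^2$. ∎

**Lemma B.2.** *With $L$ as in Theorem 4.1 or 5.1, $\ \sum_t1/r_t\lesssim L$ and $\mathbb E\sum_t\varepsilon_t\mathbb 1_{\mathcal E_t}\lesssim L$.*

*Proof.* For known transitions, $r_t=t$ and $\varepsilon_t=0$. Otherwise there are at most $1+SA(1+\log_2T)$ epochs, which gives the first bound.

Taking $w=e/2$ in (6) gives $\varepsilon_t\lesssim\langle\rho_t,e\rangle$ on $\mathcal E_t$. For $j\ge2$, the $j$-th visit to a pair occurs in an epoch with $N(s,a)\ge j/2$. Hence
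$$\mathbb E\sum_t\langle\rho_t,e\rangle\le SA(2+2\iota\log T)\lesssim\log^2T.\qquad∎$$

### B.2 The Loss Estimator

**Lemma B.3.** *Coordinatewise, $|\hat\ell_t|\le17Kr_t^\gamma x_t^{\gamma-1}$ and $\hat\ell_t\le KT$ always hold. On $\mathcal E_t$,*
$$|\mathbb E_tg_t-\ell_t^{\rm shift}|\le b_t,\qquad\mathbb E_tg_t^2\le K^2n_t^{2\gamma-1}\bar\pi_t/x_t .$$

*Proof.* Fix $(s,a)$ and drop the index $t$. Write $\pi=\pi(a|s)$ and $x=x(s,a)$.

Since $u(s)\ge x(s)$, we have $|g|\le Kn^\gamma/x=Kr^\gamma x^{\gamma-1}$. Also $b\le2Kn^{\gamma-1}+8H$ and $B\le6H$. These give the first bound. For the second, note that $g=0$ unless $n\ge1$, in which case $|g|\le Kn/x\le KT$.

Let $X=\mathbb 1_t(s,a)-\pi\mathbb 1_t(s)$. Then
$$\mathbb E_tX=0,\qquad\mathbb E_t|X|=2\rho(s)\pi\bar\pi,\qquad\mathbb E_tX^2=\rho(s)\pi\bar\pi .$$
Let $R$ be the sum of $\mu_t$ along the trajectory. Given a visit to $s$, the action there is independent of the earlier steps. Hence $\mathbb E_t[XR]=\rho(s)\pi\,\ell^{\rm shift}(s,a)$.

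Given the trajectory, $Y_t$ satisfies the hypotheses of Lemma 4.2, with a noise law that does not depend on the trajectory. The conditional mean of $\Phi_n(Y_t)$ is therefore within $Kn^{\gamma-1}$ of $R+c_n$. It follows that
$$\mathbb E_tg=\frac{\rho(s)}{u(s)}\big(\ell^{\rm shift}(s,a)+\theta\big),\qquad|\theta|\le2K\bar\pi n^{\gamma-1}.$$

On $\mathcal E_t$, Lemma B.1 gives $0\le\sqrt{u(s)}-\sqrt{\rho(s)}\le2\sqrt\varepsilon$, and so
$$0\le1-\frac{\rho(s)}{u(s)}\le4\sqrt{\varepsilon/u(s)}.$$
Together with $|\ell^{\rm shift}(s,a)|\le2H\bar\pi$, this proves the bias bound. Finally,
$$\mathbb E_tg^2\le K^2n^{2\gamma-1}\frac{\rho(s)\pi\bar\pi}{u(s)^2\pi^2}\le K^2n^{2\gamma-1}\frac{\bar\pi}x.\qquad∎$$

### B.3 Regret Decomposition

Put $\lambda_t=256Kr_t^\gamma$ and $\lambda_t^-=256K(r_t-1)^\gamma$, and define
$$\mathtt{pena}_t=(\lambda_t-\lambda_t^-)\sum_{s,a}(x_t^\gamma-y_t^\gamma),\qquad\mathtt{stab}_t=\frac7{\lambda_t}\sum_{s,a}x_t^{2-\gamma}\hat\ell_t^2 .$$

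**Lemma B.4.** *On every sample path, $\sum_t\langle x_t-y_t,\hat\ell_t\rangle\le\sum_t(\mathtt{pena}_t+\mathtt{stab}_t)$.*

*Proof.* Fix an epoch. Let $\Psi(x)=-\sum x^\gamma$, with Bregman divergence $D_\Psi$. Let $M_t$ be the minimum over $\mathcal Q(\hat P)$ of $\langle x,\sum_{t'\le t}\hat\ell_{t'}\rangle+\lambda_t\Psi(x)$, where the sum runs within the epoch. Set $M=0$ before the epoch starts. Optimality of $x_t$ gives
$$M_t\ge M_{t-1}+(\lambda_t-\lambda_t^-)\Psi(x_t)+\langle x_t,\hat\ell_t\rangle-\max_{z\ge0}\big\{\langle x_t-z,\hat\ell_t\rangle-\lambda_tD_\Psi(z,x_t)\big\}.$$
Sum over the epoch, and bound the last $M_t$ by the value of its objective at $y_t$. It remains to bound the maximum by $\mathtt{stab}_t$.

The maximum separates into one concave problem per coordinate. On $(0,2x]$, the second derivative of $-z^\gamma$ is at least $\frac29\,2^{-3/2}x^{\gamma-2}\ge x^{\gamma-2}/13$. Lemma B.3 gives $|\hat\ell|\le\lambda_tx^{\gamma-1}/13$, so the objective has nonpositive derivative at $z=2x$. Its maximum is thus attained in $[0,2x]$. There $D_\Psi(z,x)\ge x^{\gamma-2}(z-x)^2/26$, so the maximum is at most $13x^{2-\gamma}\hat\ell^2/(2\lambda_t)$. ∎

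It follows that $\mathrm{Reg}_T(\mathring\pi)\le\mathbb E\sum_tZ_t$, where
$$Z_t=V_t^{\pi_t}(s_1)-V_t^{\mathring\pi}(s_1)-\langle x_t-y_t,\mathbb E_t\hat\ell_t\rangle+\mathtt{pena}_t+\mathbb E_t\mathtt{stab}_t .$$

### B.4 Bounding One Episode

**Lemma B.5.** *Always $Z_t\lesssim T$. On $\mathcal E_t$, with $\delta_t=d_t+\varepsilon_t$,*
$$Z_t\lesssim r_t^{\gamma-1}\delta_t^\gamma+\sqrt{\delta_t\varepsilon_t}.$$

*Proof.* The first claim follows from the two unconditional bounds of Lemma B.3. For the second, assume $\mathcal E_t$ and drop the index $t$.

**Suboptimal mass.** Let $\hat d=\sum_{s,\,a\ne\mathring\pi(s)}x(s,a)$. By (6), $\hat d\lesssim\delta$. Couple the trajectories of $\pi$ and $\mathring\pi$ under $\hat P$ until their actions first differ. This happens with probability at most $\hat d$, so
$$\|x-y\|_1\le2H\hat d\lesssim\delta .\tag{7}$$
This is a form of the suboptimal mass propagation of Chen et al. (2026). Also $x(s,\mathring\pi(s))\,\bar\pi(s,\mathring\pi(s))\le\sum_{a\ne\mathring\pi(s)}x(s,a)$, and hence
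$$\sum_{s,a}\bar\pi x\le2\hat d\lesssim\delta,\qquad\sum_{s,a}\bar\pi x^\gamma\le\sum_{s,a}(\bar\pi x)^\gamma\lesssim\delta^\gamma .\tag{8}$$

**Penalty and stability.** We have $r^\gamma-(r-1)^\gamma\le r^{\gamma-1}$ and $x^\gamma-y^\gamma\le|x-y|^\gamma$. With (7), these give $\mathtt{pena}\lesssim r^{\gamma-1}\delta^\gamma$. Lemma B.3 and (8) give
$$\mathbb E_t\mathtt{stab}\lesssim r^{-\gamma}\sum_{s,a}x^{2-\gamma}(\mathbb E_tg^2+b^2+B^2)\lesssim r^{\gamma-1}\sum_{s,a}\bar\pi x^\gamma+\sum_{s,a}\frac{x\,\varepsilon}{u(s)}+\langle x,e\rangle\lesssim r^{\gamma-1}\delta^\gamma+\varepsilon .$$

**Change of kernel.** Let $U=V^{\mathring\pi}-V^\pi$, so that $|U|\le2H$ and
$$U(s)=\ell^{\rm shift}(s,\mathring\pi(s))+(PU)(s,\mathring\pi(s)).$$
The flow equations for $y$ give $\sum_{s,a}y(s,a)\big(U(s)-(\hat PU)(s,a)\big)=U(s_1)$. Put $G=(\hat P-P)U$. Since $\langle x,\ell^{\rm shift}\rangle=0$, we obtain
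$$-U(s_1)=\langle x-y,\ell^{\rm shift}\rangle+\langle y,G\rangle .$$
By Lemma B.3, $0\le\ell^{\rm shift}-\mathbb E_tg+b\le2b$. Therefore
$$-U(s_1)-\langle x-y,\mathbb E_t\hat\ell\rangle\le2\langle x,b\rangle+\langle x-y,B\rangle+\langle y,G\rangle .$$
On $\mathcal E_t$ each row satisfies $\|\hat P-P\|_1\le2\sqrt e$, so $|G|\le B$. Treating the coordinates with $y>x$ and $y\le x$ separately, we bound the right side by
$$2\langle x,b\rangle+\langle(x-y)_+,B\rangle+\langle x,|G|\rangle .$$

**The two bonuses.** Cauchy–Schwarz, (7) and (8) give
$$\langle x,b\rangle\lesssim r^{\gamma-1}\delta^\gamma+\Big(\sum_{s,a}\bar\pi x\Big)^{1/2}\Big(\sum_{s,a}\frac{x\,\varepsilon}{u(s)}\Big)^{1/2}\lesssim r^{\gamma-1}\delta^\gamma+\sqrt{\delta\varepsilon},$$
$$\langle(x-y)_+,B\rangle\le\sqrt{\|x-y\|_1\langle x,B^2\rangle}\lesssim\sqrt{\delta\varepsilon}.$$

**The transition error.** For nonnegative numbers $p$ and $\hat p$,
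$$|\hat p-p|\le2\sqrt{\hat p}\,\big|\sqrt{\hat p}-\sqrt p\big|+\big(\sqrt{\hat p}-\sqrt p\big)^2.$$
Hence $|G|\le2\sqrt{e\,\hat P(U^2)}+2He$. Cauchy–Schwarz and the flow equations for $x$ then give
$$\langle x,|G|\rangle\lesssim\Big(\varepsilon\sum_sx(s)U(s)^2\Big)^{1/2}+\varepsilon .$$
By coupling, $|U(s)|$ is at most $2H$ times the probability that $\pi$, started at $s$, ever departs from $\mathring\pi$. So $\sum_s\rho(s)|U(s)|\le2H^2d$. By (6), $\sum_sx(s)U(s)^2\lesssim\delta$.

Adding the bounds and using $\varepsilon\le\sqrt{\delta\varepsilon}$ proves the lemma. ∎

### B.5 Proof of Theorems 4.1 and 5.1

Episodes outside $\mathcal E_t$ contribute $\lesssim T^2\cdot T^{-3}$ in total. Let $D=\mathbb E\sum_td_t\le HT$. Hölder's inequality gives
$$\sum_tr_t^{\gamma-1}\delta_t^\gamma\mathbb 1_{\mathcal E_t}\le\Big(\sum_t\frac1{r_t}\Big)^{1-\gamma}\Big(\sum_t\delta_t\mathbb 1_{\mathcal E_t}\Big)^\gamma.$$
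Combine this with Lemmas B.2 and B.5, Jensen's inequality and Cauchy–Schwarz. Since $\gamma\ge1/2$,
$$\mathrm{Reg}_T(\mathring\pi)\lesssim L^{1-\gamma}(D+L)^\gamma+\sqrt{L(D+L)}\lesssim L^{1-\gamma}D^\gamma+L.\tag{9}$$

**Adversarial regime.** For unknown transitions, (9) gives $\mathrm{Reg}_T\lesssim T^\gamma\log T$. For known transitions, Lemma B.5 gives $Z_t\lesssim t^{\gamma-1}$ directly, so $\mathrm{Reg}_T\lesssim T^\gamma$.

**Self-bounding regime.** We may assume $\mathrm{Reg}_T\ge0$. By (1), $D\le(\mathrm{Reg}_T+C_{\rm sb})/\Delta_{\min}$. Note that $W=L\,\Delta_{\min}^{-\gamma/(1-\gamma)}$. So (9) gives, for some $M=\mathrm{poly}(H,S,A)\ge1$,
$$\mathrm{Reg}_T\le MW^{1-\gamma}\big(\mathrm{Reg}_T^\gamma+C_{\rm sb}^\gamma\big)+ML .$$
By Young's inequality and $\gamma<2/3$, we have $MW^{1-\gamma}\mathrm{Reg}_T^\gamma\le\frac23\mathrm{Reg}_T+M^3W$. Rearranging finishes the proof. ∎

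## Appendix C. Proof of the Lower Bounds

### C.1 Two Nearly Indistinguishable Branches

**Lemma C.1.** *Let $0<\Delta\le1/8$. There is a finitely supported random triple $(\nu,\mu^0,\mu^1)$, consisting of a mean-zero law and two sequences of $H$ mean losses, with the following properties.*

1. *For every realization, $\|\mu_h^i+\xi\|_\alpha\le1/2$ for all $i$ and $h$, where $\xi\sim\nu$.*
2. *$\mathbb E\sum_h(\mu_h^1-\mu_h^0)=2\Delta$.*
3. *Let $P_i$ be the unconditional law of the $m$ observations generated from $(\nu,\mu^i)$. Then*
$$\mathrm{KL}(P_1\|P_0)\le2^{22}H^5\Delta^{1/(1-\gamma)} .$$

*Proof.* Note that $\frac1{1-\gamma}=2+\frac{2-\alpha}{m+\alpha-1}$. Let
$$N=\Big\lfloor\frac{\Delta^{-1/(m+\alpha-1)}}{640H^3}\Big\rfloor .$$

If $N=0$, use no noise. Let $2\mu_1^1$ and $2\mu_1^0$ be Bernoulli with means $\frac12+2\Delta$ and $\frac12-2\Delta$, and let all other losses be zero. Then
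$$\mathrm{KL}\le\chi^2\le86\Delta^2\le86\cdot640H^3\Delta^{1/(1-\gamma)},$$
as required. From now on, assume $N\ge1$.

**Building blocks.** Measure step losses in units of $1/(4H)$. Replace block averages by block sums, which carry the same information. Identify a finitely supported signed measure on $\mathbb Z^m$ with its generating Laurent polynomial, and let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients.

Put $q=N^{-\alpha}/(4m)$. For $k\in\{0,\dots,N\}$ and $\theta\in[0,1]$, define
$$\varphi_k(z)=z^k-1+k(z^{-1}-1),\qquad\nu_{k,\theta}=1+\theta\,\frac{qm}H\,\varphi_k .$$
Each $\nu_{k,\theta}$ is a mean-zero probability law. Its $\alpha$-th absolute moment is at most $1$, and its mass at zero is at least $1-1/(2H)$.

For $\mu\in\mathcal M=\{-m,\dots,m\}^m$, put mean $\mu_j$ on the first step of block $j$ and mean zero on all other steps. Property 1 then holds, because $(m+1)/(4H)\le1/2$. The observations have law
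$$O(\nu,\mu)=z^\mu\prod_{j=1}^m\nu(z_j)^{H/m}.$$

Let $\mathcal D$ be the set of differences $O(\nu,\mu)-O(\nu,\mu')$ with $\mu,\mu'\in\mathcal M$ and *the same* $\nu=\nu_{k,\theta}$ in both terms. Say that $F$ *costs at most* $c$ if $F\in c\cdot\mathrm{conv}(\mathcal D)$.

The set $\mathcal D$ is symmetric and contains $0$, so costs are subadditive. Taking $\theta=0$ shows that any $F$ of total mass zero supported on $\mathcal M$ costs at most $\|F\|_1$.

**Step 1: isolating one outlier.** Write $z^I=\prod_{j\in I}z_j$. We claim that for all $I\subseteq[m]$ and $0\le k\le N$,
$$q(z^I-1)\sum_jz_j^k\quad\text{costs at most }4H^2.\tag{10}$$

Markov's inequality states that $|p'(0)|\le2H^2\max_{[0,1]}|p|$ for real polynomials $p$ of degree at most $H$. By finite-dimensional duality, there are finitely many $\theta_i\in[0,1]$ and weights $c_i$ with $\sum_i|c_i|\le2H^2$ such that $p'(0)=\sum_ic_ip(\theta_i)$ for all such $p$.

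Apply this coefficientwise to $\theta\mapsto(z^I-1)\prod_j\nu_{k,\theta}(z_j)^{H/m}$, whose values lie in $\mathcal D$. It shows that $q(z^I-1)\sum_j\varphi_k(z_j)$ costs at most $2H^2$.

The difference between this measure and the one in (10) has mass zero and is supported on $\{-1,0,1\}^m$. Its $\ell_1$ norm is at most $2qm(1+2N)\le2$. This proves (10).

**Step 2: polynomial division.** Write
$$z^N=(z-1)^mQ(z)+R(z),\qquad\deg R<m .$$
Taking the quotient by $z-1$ preserves nonnegativity of coefficients. Hence $\|Q\|_1=Q(1)=\binom Nm\le N^m$. Also $R(1)=1$ and $\|R\|_1\le1+(2N)^m$.

The product $\prod_{l=1}^m(z_j-z_l)$ is zero, because of its factor $l=j$. Therefore
$$\begin{aligned}\sum_j\big(z_j^N-R(z_j)\big)&=\sum_jQ(z_j)\Big[(z_j-1)^m-\prod_l(z_j-z_l)\Big]\\&=\sum_{I\subseteq[m]}(-1)^{|I|+1}(z^I-1)\sum_jz_j^{m-|I|}Q(z_j).\end{aligned}$$
By (10), $q$ times this measure costs at most $4H^2(2N)^m$.

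The measure $q\sum_j(R(z_j)-1)$ has mass zero and is supported on $\mathcal M$. Since $qm\le1/4$, it costs at most $(2N)^m$. Adding the two, we find that
$$F=q\sum_j(z_j^N-1)\quad\text{costs at most }5H^2(2N)^m .$$

**Step 3: the random triple.** Let $\zeta=64H\Delta N^{\alpha-1}$. By the choice of $N$,
$$\zeta\cdot5H^2(2N)^m\le\Delta\,(640H^3N)^{m+\alpha-1}\le1 .$$
Thus $\zeta F\in\mathrm{conv}(\mathcal D)$. In other words, some random triple has observation laws that differ by exactly $\zeta F$.

Use that triple with probability $1/2$, and use $(\nu_{N,1},0,0)$ otherwise. Then $P_1-P_0=\zeta F/2$. In the original units, the expected total losses differ by
$$\frac1{4H}\cdot\frac{\zeta qmN}2=2\Delta,$$
which is Property 2.

Under $(\nu_{N,1},0,0)$, all $H$ noise terms vanish with probability at least $1/2$. For each $j$, block $j$ shows $N$ and all other blocks show $0$ with probability at least $q/2$. So $P_0$ gives these outcomes mass at least $1/4$ and $q/4$, respectively. They are the only outcomes on which $P_1$ and $P_0$ differ. Hence
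$$\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le\Big(\frac{\zeta q}2\Big)^2\Big(4m^2+\frac{4m}q\Big)\le\frac{\zeta^2N^{-\alpha}}2=2^{11}H^2\Delta^2N^{\alpha-2}.$$
Finally, $1/N\le1280H^3\Delta^{1/(m+\alpha-1)}$ and $2-\alpha\le1$. This gives Property 3. ∎

### C.2 Proof of Theorem 6.1

**The environments.** The two actions at $s_1$ start two disjoint chains, each with $H-1$ further states. Call them branches 1 and 2. At each later state both actions lead to the same next state, and the second action costs an extra $\Delta$.

In every episode, draw a fresh triple from Lemma C.1 and an independent fair bit $J$. The noise law is $\nu$, and branch 1 has mean losses $\mu^J$. Branch 2 has mean losses $\mu^1$ in environment $+$ and $\mu^0$ in environment $-$.

Both environments satisfy the moment condition, since $1/2+\Delta\le1$. Branch 1 is optimal in $+$ and branch 2 is optimal in $-$. In both, every suboptimal action has gap exactly $\Delta$.

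**Change of measure.** Let $T_2$ be the number of episodes spent on branch 2, and put $\kappa=2^{22}H^5\Delta^{1/(1-\gamma)}$. Branch 1 has the same observation law in both environments. The extra costs shift the observations by the same amounts in both. By the chain rule, the relative entropy between the two interactions is at most $\kappa\,\mathbb E_+T_2$.

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb Q))$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Applied to $E=\{T_2\ge T/2\}$, it gives
$$\mathrm{Reg}_T^++\mathrm{Reg}_T^-\ge\frac{\Delta T}4\exp(-\kappa\,\mathbb E_+T_2).\tag{11}$$

**Part 1.** Take $\Delta=(2^{22}H^5T)^{-(1-\gamma)}\le1/8$, so that $\kappa T=1$. By (11), one of the two regrets is at least $\Delta T/24$. Since $1-\gamma\le1/2$, this is at least $cH^{-5/2}T^\gamma$.

**Part 2.** If both regrets are at most $T^{3/4}$, then (11) gives
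$$\mathrm{Reg}_T^+\ge\Delta\,\mathbb E_+T_2\ge\frac\Delta\kappa\log\frac{\Delta T^{1/4}}8 .$$
Since $\Delta/\kappa=2^{-22}H^{-5}\Delta^{-(m+1)/(m+\alpha-1)}$, the claim follows. ∎
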